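# A Regret Trichotomy for Multi-User Small Base Station Association

Claude

*Autonomous unpublished manuscript*

***Abstract*— A controller that assigns mobile users to small base stations (SBSs) from acknowledgments alone may be ignorant of the link budget, the path-loss exponent, the fading law or the blockage rate. We ask which of these unknowns are expensive. Consider $M\ge2$ fully loaded SBSs with $q$ evenly spaced carriers each, $K=Mq$ channels in total, and arbitrary user mobility. For identifiable, analytic one-parameter channel families in general position, we prove that the minimax regret over $T$ rounds is either zero, of order $K+\sqrt{KT}/q$, or of order $K+\sqrt{KT}$. A first-order differential equation decides which case occurs. The leading term of the middle rate is $q$ times smaller than the optimal general rate for combinatorial bandits, and it decreases as each SBS serves more users. For every fading law, the link budget and the frequency exponent have the middle rate. The path-loss exponent has the highest rate whenever the steepest point of the success curve is within range. A similar gain holds when every channel has its own unknown offset.**

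***Index Terms*— User association, combinatorial volatile bandits, minimax regret, assignment duality.**

## I. Introduction

Qureshi, Nika and Tekin [1] formulate user-SBS association as a contextual combinatorial volatile bandit. In every round, the users who are present are matched to channels. A link with frequency $f$ and length $d$ succeeds with a probability governed by fading, blockage and a signal-to-noise ratio (SNR) proportional to $Gf^{-\gamma}d^{-\eta}$. Their analysis absorbs all these physical quantities into one Lipschitz constant.

We ask whether these quantities cost the same to learn. One might expect so, since frequency and distance enter the SNR symmetrically, and each of $G$, $\gamma$ and $\eta$ can be estimated at the same rate. Nevertheless, their regrets differ by a factor of $q$, the number of channels per SBS.

The intuition is as follows. An error in $G$ acts like a shift of all carriers along the log-frequency axis. Shifting a regular grid by one step only relabels the channels, except at the band edges. The distance axis has no such protection, because the users choose their positions. We identify exactly which unknowns behave like $G$.

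### A. Contributions

- We classify one-parameter channel families in general position by their minimax regret, up to constants independent of $M$, $q$ and $T$. The rate $\sqrt{KT}$ can be beaten if and only if the expected throughput $\mu$ satisfies $\partial_\theta\mu=\lambda\mu+\Psi(f,\partial_f\mu)$. There are no rates between the three listed above.
- We show that an unknown link budget or frequency exponent costs $\Theta(K+\sqrt{KT}/q)$ in the complete three-state model of [1], with arbitrary known fading laws and arbitrary mobility.
- We construct planar two-site networks in which a constant fraction of the assignments are tied. Such ties force regret $\Omega(\sqrt{KT})$ whenever the equation fails.
- With $K$ unrelated unknown channel offsets, we obtain the leading term $M\sqrt{T\log K}$ in place of $K\sqrt T$, provided that the channel qualities are not clustered.

### B. Comparison With Related Works

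The guarantee of [1] needs only Lipschitz continuity. We assume a known parametric family, so the appropriate benchmarks are the parametric bounds. For linear rewards in dimension $p$, Takemura et al. [2] obtain $\tilde O(p\sqrt{KT}+pK)$ and prove that it is optimal over all such problems. Recent bounds for general function classes [3] and linear matching bandits [4] also grow with $K$. Faster rates in $T$ are known for random contexts under margin and diversity conditions [5]. Our user positions are adversarial and may produce exact ties in every round. Table I summarizes the comparison.

**TABLE I. Regret guarantees**

| Work | Reward model | Regret |
|---|---|---|
| [1] | Lipschitz | $\tilde O(KT^{(\bar D+1)/(\bar D+2)+\epsilon})$, $\bar D\le2$ |
| [2] | Linear, fixed dimension | $\tilde\Theta(K+\sqrt{KT})$ |
| [3] | Finite class $\mathcal F$, $A$ base arms | $\tilde O(\sqrt{KAT\log\lvert\mathcal F\rvert})$ |
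| This work | One-parameter channel family | $0$, $\Theta(K+\sqrt{KT}/q)$ or $\Theta(K+\sqrt{KT})$ |

Several of our tools have precedents. Greedy play under a monotone shared parameter appears in [6]. Lemma 1 is a discrete, one-dimensional version of a convexity argument from quadratic optimal transport; see [7] and [8, Thm. 2.2, Lem. 2.4]. Second-order dependence of transport values on the cost is established in [9] under a twist condition, which sigmoidal success curves violate. McCann and Rifford [10] relate cyclic chains to nonunique transport plans. Our contribution is the classification, including the construction of many simultaneous ties on a prescribed carrier grid.

## II. Problem Formulation

### A. System Model

There are $M$ SBSs in the plane. Each has one channel on each of $q\ge2$ carriers, which are evenly spaced over a fixed band. Transmissions are orthogonal, as in [1]. We write the context of a link as
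$$(a,b)=(-\log f,\,-\log d)\in I\times B,$$
where $I,B\subset(-\infty,0)$ are fixed compact intervals. Channel $k\in[K]$ has carrier $a_k$ and belongs to SBS $m(k)$. The only property of the carriers that we use is that they divide $I$ into gaps of order $1/q$.

In round $t$, any $N_t\ge K$ users appear at positions whose distances to the SBSs are in range. Their positions may depend on the past. The network is thus fully loaded, as it is in the experiments of [1].

### B. Rewards, Super Associations and the Regret

A *super association* is an injective map $S$ from channels to users. The controller observes the contexts, selects $S_t$, and receives $K$ conditionally independent acknowledgment bits. A link with context $(a,b)$ succeeds with probability $\mu_\theta(a,b)$. The family is known, but the parameter $\theta$, which lies in a compact interval $\Theta$, is not.

For link weights $w$, let
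$$w(S)=\sum_k w(k,S(k)),\qquad r_w(S)=\max_{S'}w(S')-w(S).$$
The regret is $R(T)=\sum_{t\le T}r_{w_t}(S_t)$, where $w_t$ consists of the true success probabilities in round $t$. The minimax regret is
$$R^*=\sup_{\text{SBS positions}}\ \inf_{\text{algorithms}}\ \sup_{\theta,\ \text{mobility}}\mathbb E R(T).$$
Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the family and on $\Omega=\Theta\times I\times B$.

### C. Form of the Expected Throughput

In these coordinates, the model of [1, (7)] reads
$$\mu(a,b)=\sum_{i\in\{\mathrm{LOS},\mathrm{NLOS}\}}\pi_i(b)\,F_i(\beta+\gamma a+\eta_i b),\qquad F_i(s)=1-\mathbb E e^{-e^sY_i}.\tag{1}$$
Here $\beta=\log G$ is the link budget, $\gamma>0$ is the frequency exponent (equal to 2 in [1]), $\eta_i>0$ are the path-loss exponents, and $Y_i>0$ are the fading variables. The line-of-sight and non-line-of-sight probabilities are
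$$\pi_{\mathrm{LOS}}=\pi\,\zeta_{\mathrm{LOS}}e^{-\delta_{\mathrm{LOS}}d},\qquad \pi_{\mathrm{NLOS}}=\pi-\pi_{\mathrm{LOS}},\qquad \pi=\min(1,\zeta_Oe^{-\delta_Od}).$$
For any fading law, $F_i$ is real analytic, and $F_i'$ is positive, bounded and tends to zero at $\pm\infty$.

Our results also apply outside (1). For a general family, define
$$g=\partial_\theta\mu,\qquad P=\partial_a\mu,\qquad H=\partial_a\partial_b\mu.$$
Subscripts $a$ and $b$ denote partial derivatives.

*Assumption 1:* The function $\mu$ and its derivatives in $(\theta,a)$ up to order two are continuous on $\Omega$. Moreover, $0<\mu<1$ and $g\ne0$ on $\Omega$.

*Assumption 2:* The function $\mu$ is analytic near $\Omega$, and $\mu_b\neq0$. For every $\theta$, each zero of $H$ in $I\times B$ satisfies $(H_a,H_b)\ne(0,0)$ and is a limit of interior zeros at which $H_aH_b\ne0$.

Assumption 1 makes every acknowledgment informative. Assumption 2 puts the curve $\{H=0\}$ in general position. It excludes singular points, horizontal or vertical pieces, and contact with the box from outside. The curve may be empty or have several components, so multimodal mixtures in (1) are allowed on either side of the outage threshold.

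### D. Types of Parameters

*Definition 1:* The parameter is *spectral* if, for every $\theta$, there are a number $\lambda$ and a function $\Psi$ such that
$$g(a,b)=\lambda\mu(a,b)+\Psi\big(a,P(a,b)\big)\quad\text{on }I\times B.\tag{2}$$
No regularity of $\Psi$ is required. The parameter is *inert* if $\Psi$ can always be chosen to depend on $a$ alone. It is *Lipschitz spectral* if, for some $L$ independent of $\theta$ and $a$, one can choose $|\lambda|\le L$ and $\Psi(a,\cdot)$ to be $L$-Lipschitz.

*Definition 2:* Fix $\theta$. A *twin* is a triple $\tau=(a,b,b')$ with $b\ne b'$ and $P(a,b)=P(a,b')$. We write $[\phi]_\tau=\phi(a,b')-\phi(a,b)$. A *turning point* is an interior zero of $H$ near which $H$ is strictly monotone in each variable and $H_a\ne0$ wherever $H\ne0$.

Equation (2) says precisely that $[g]_\tau=\lambda[\mu]_\tau$ for all twins. Every interior zero with $H_aH_b\neq0$ is a turning point.

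At a turning point, $P(a,\cdot)$ has a strict local extremum, so there are twins arbitrarily close to it. For these twins, $H(a,b)$ and $H(a,b')$ are nonzero, because $H(a,\cdot)$ is strictly monotone and integrates to zero between $b$ and $b'$.

## III. Algorithm

A single algorithm attains all three rates without knowing the type of the parameter. Let $x_{s,k}$ and $y_{s,k}$ be the context and acknowledgment of channel $k$ in round $s$, and put
$$E_t(\vartheta)=\sum_{s<t}\sum_k\big(y_{s,k}-\mu_\vartheta(x_{s,k})\big).$$

**Algorithm 1: Plug-in association**

For $t=1,2,\dots$:

1. Observe the users and their contexts.
2. Choose $\hat\theta_t\in\arg\min_{\vartheta\in\Theta}|E_t(\vartheta)|$.
3. Play an optimal super association for $\mu_{\hat\theta_t}$, computed by Munkres' algorithm [11].
4. Record the acknowledgments.

## IV. Theoretical Performance Analysis

### A. Main Results

We first state the classification, and then its upper and lower bounds, which hold under weaker assumptions. The proofs are in the Appendix.

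**Theorem 1.** *Under Assumptions 1 and 2, there is $q_0$ such that, for all $M\ge2$, $q\ge q_0$ and $T\ge1$,*
$$R^*\asymp\begin{cases}0&\text{if the parameter is inert},\\ K+\sqrt{KT}/q&\text{if it is spectral but not inert},\\ K+\sqrt{KT}&\text{if it is not spectral}.\end{cases}$$
*Algorithm 1 attains the rate in each case.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb ER(T)\le K+C\sqrt{KT}$. If the parameter is Lipschitz spectral, then*
$$\mathbb ER(T)\le K+C\big(\sqrt{KT}/q+\log T\big).$$

The first bound in Theorem 2 is routine. The second is the improvement.

**Theorem 3.** *Let Assumption 1 hold, let $\theta_0$ be interior to $\Theta$, and let $Q\subset I\times B$ be an open box. Suppose that $\mu$ is analytic with $\mu_b\ne0$ near $\{\theta_0\}\times Q$. The following hold for all $M\ge2$, $T\ge1$ and sufficiently large $q$, with all functions evaluated at $\theta_0$.*

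*(a) If $\rho=g_b/\mu_b$ is not constant on $Q$, then $R^*\ge c(K+\sqrt{KT}/q)$.*

*(b) We have $R^*\ge c(K+\sqrt{KT})$ unless there is a number $\lambda$ such that*
$$\text{every turning point in }Q\text{ has a neighborhood whose twins all satisfy }[g]_\tau=\lambda[\mu]_\tau.\tag{3}$$

The next result answers the opening question. It does not need Assumption 2.

**Corollary 1.** *Let $M\ge2$, let $q$ be sufficiently large, and fix arbitrary fading laws.*

*(a) If the unknown in (1) is $\beta$ or $\gamma$, then $R^*\asymp K+\sqrt{KT}/q$.*

*(b) Let $\mu=F(\beta+\gamma a+\eta b)$ have a single link state, with $\eta$ unknown. Suppose that $\beta+\gamma a+\eta b$ maximizes $F'$ at some interior point of $\Omega$. Then $R^*\asymp K+\sqrt{KT}$.*

Under Rayleigh fading, the condition in (b) says that a mean SNR of 0 dB is within range.

The gain is not confined to one unknown. Suppose that channel $k$ has throughput $\mu(a_k+\theta_k,b)$, where $\mu$ is known and $\theta_1,\dots,\theta_K\in\Theta$ are unknown. In (1), this gives each channel its own link budget.

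**Theorem 4.** *Let the family $\mu(a+\theta,b)$ satisfy Assumption 1. Suppose that every interval of length $\ell\ge0$ contains at most $\Lambda(1+q\ell)$ of the points $a_k+\theta_k$ of any one SBS. Then Algorithm 1, with Step 2 run separately for each channel, satisfies*
$$\mathbb ER(T)\le K+C\Lambda\big(M\sqrt{T\log K}+K\log K\log T\big).$$

The algorithm does not need to know $\Lambda$. Summing the estimation errors of the individual channels would give only $O(K\sqrt T)$.

*Remark 1:* The upper bounds hold for every placement of the SBSs. The lower bounds use static users and two sites, so for $M>2$ several SBSs share a site. Coincident SBSs or users can be moved slightly apart, since the quantity $\Xi$ in Lemma 2 is continuous in the positions.

### B. Convergence and Complexity

For a Lipschitz spectral parameter, the proof of Theorem 2 bounds the expected loss of the whole network in round $t\ge2$ by $O(M/\sqrt{Kt}+1/t)$. With $M$ and the band fixed, this decreases in $K$. The additive term $K$ in the regret comes from the first round alone.

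Each round requires one monotone scalar root search and one assignment computation. The latter takes $O(N_t^3)$ time.

## V. Examples

We give two further analytical examples; no simulations are reported. Letting twins merge shows that (3) forces $\rho=\lambda$ at every turning point. In both examples, we assume that $H$ vanishes at an interior point of $\Omega$, and we write $s=\beta+\gamma a+\eta b$.

### A. Unknown Fading Severity

For unit-mean Nakagami fading with unknown shape $\theta$, we have $\mu=F(s)=1-z^{-\theta}$, where $z=1+e^s/\theta$. The function $F'$ has a single critical point, a nondegenerate maximum at $z=1+1/\theta$. Also,
$$g=z^{-\theta}\log z-F'(s)/\theta>0.$$
Suppose that (3) holds. The two preimages of a level of $F'$ depend analytically on that level, so $[g]=\lambda[\mu]$ at every level in $(0,\max F')$. Sending the level to zero gives $\lambda=0$. Merging the preimages then gives $\theta\log(1+1/\theta)=1$, which is false. Hence $R^*\asymp K+\sqrt{KT}$.

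### B. Unknown Blockage

An unknown outage probability that does not depend on the context only rescales $\mu$, so it is inert.

In contrast, let $\mu=e^{-\theta d}F(s)$, with $\theta>0$ and the Rayleigh curve $F(s)=e^s/(1+e^s)$. Then $H=P\,(\theta d+\eta(1-2F))$, whose interior zeros are turning points. Along their curve,
$$\rho=\frac{2d}{\eta+\theta d}-d.$$
This is not constant, so $R^*\asymp K+\sqrt{KT}$.

## VI. Conclusion

Channel parameters that are equally easy to estimate can differ by a factor of $q$ in regret, and equation (2) identifies the inexpensive ones. The classification concerns one unknown parameter and at least two fully loaded SBSs. We have not classified single-SBS networks or general vector parameters, for which deliberate exploration may be necessary.

## Appendix

### A. Technical Lemmas

**Lemma 1.** *Let $z_1,\dots,z_K$ lie in a compact interval $J$. Suppose that every interval of length $\ell$ contains at most $\Lambda(1+q\ell)$ of the points of any one SBS. Let $w(k,n)=\phi_{m(k),n}(z_k)$, where $|\phi_{m,n}'|,|\phi_{m,n}''|\le L$ on $J$, and put $p(k,n)=\phi'_{m(k),n}(z_k)$. If $S^*$ is optimal, then for every $S$ and $h>0$,*
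$$\sum_k|p(k,S(k))-p(k,S^*(k))|\le\frac{r_w(S)}h+L(2+|J|)\,\Lambda M(1+2qh).$$

*Proof:* Assignment duality gives $u_k\in\mathbb R$ and $v_n\ge0$ such that the slacks $\sigma(k,n)=u_k+v_n-w(k,n)$ are nonnegative and $\sum u_k+\sum v_n=w(S^*)$. Thus $\sum_k\sigma(k,S(k))\le r_w(S)$, and the slacks of $S^*$ vanish.

Translate $J$ to $[0,|J|]$. Let $A_{k,n}$ be the tangent line at $z_k$ to the convex function $\phi_{m(k),n}(z)-v_n+Lz^2/2$. On $\mathbb R$, define
$$U_m=\max\{A_{k,n}:m(k)=m,\ n\text{ a user}\}.$$
This function is convex, with slopes in $[-L,L+L|J|]$. Hence the measure $U_m''$ has mass at most $L(2+|J|)$. Tangent lines lie below their convex functions on $J$, so $U_{m(k)}(z_k)=u_k+Lz_k^2/2$.

At $z_k$, the line $A_{k,S^*(k)}$ touches $U=U_{m(k)}$, and $A_{k,S(k)}$ lies below $U$ by $\sigma(k,S(k))$. Evaluate the line with the larger slope at $z_k+h$, and the other at $z_k-h$. This gives
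$$\begin{aligned}h\,|p(k,S(k))-p(k,S^*(k))|-\sigma(k,S(k))&\le U(z_k+h)+U(z_k-h)-2U(z_k)\\&=\int(h-|z-z_k|)_+\,U''(dz).\end{aligned}$$
For one SBS, the integrands sum to at most $h\Lambda(1+2qh)$. Sum over all channels and divide by $h$. ∎

The next lemma is a form of the standard two-point argument [12].

**Lemma 2.** *Let Assumption 1 hold and fix a set of users. Let $w_\pm$ be the weights at $\theta_0\pm\epsilon\in\Theta$, and put $\bar w=(w_++w_-)/2$ and $\dot w=(w_+-w_-)/2$. For super associations $S_1,S_2$, define*
$$\Xi=|\dot w(S_1)-\dot w(S_2)|-r_{\bar w}(S_1)-r_{\bar w}(S_2).$$
*Then $R^*\ge\Xi/2$. Moreover, there is $c_0>0$ such that $R^*\ge\Xi T/4$ whenever $\epsilon\le c_0/\sqrt{KT}$.*

*Proof:* We may assume that $\Xi>0$ and $\dot w(S_1)\ge\dot w(S_2)$. Every $S$ satisfies
$$r_{w_+}(S)+r_{w_-}(S)\ge w_+(S_1)+w_-(S_2)-2\bar w(S)\ge\Xi.$$
Present these users in every round. The first action has the same law under both parameters, which proves the first claim.

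By the chain rule, the relative entropy between the two laws of the history is at most $CKT\epsilon^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. The two expected losses then sum to at least $\Xi/2$ in each round. ∎

**Lemma 3.** *Let the weights $w$ be a function of the context. Take a set $W$ of channels and $|W|$ "core" users carrying arbitrary real numbers $v_n$. For each channel, put $u_k=\max_n(w(k,n)-v_n)$. One can add $K-|W|$ users, with a fixed assignment to the channels outside $W$, so that every bijection $S$ from $W$ to the core, thus extended, satisfies*
$$r_w(S)\le\sum_{k\in W}\big(u_k+v_{S(k)}-w(k,S(k))\big).$$

*Proof:* For each $k\notin W$, add a copy of a user attaining $u_k$, with the same position and number $v_n$, and assign it to $k$. There are now exactly $K$ users, and $u_k+v_n\ge w(k,n)$ for every pair. Hence $\sum u_k+\sum v_n$ bounds every association. The added pairs have zero slack. ∎

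**Lemma 4.** *Under Assumption 2, suppose that for every interior $\theta$, condition (3) holds on the interior of $I\times B$ for some $\lambda=\lambda(\theta)$. Then the parameter is Lipschitz spectral.*

*Proof:* Take $\lambda=0$ when $H$ has no zeros, and put $\tilde g=g-\lambda\mu$. Merging twins gives $\tilde g_b=0$ at every turning point, and hence at every zero of $H$ by Assumption 2. In particular, $|\lambda|\le\max_\Omega|g_b/\mu_b|$.

We first show that, uniformly over interior $\theta$,
$$|\tilde g_b|\le C|H|.\tag{4}$$
Consider a zero of $H$ in $\Omega$, and suppose that $H_b\ne0$ there. The case $H_a\neq0$ is symmetric. In a small product neighborhood in $\mathbb R^3$, we have $|H_b|\ge c$, and the zero set is an analytic graph $b=\chi(\theta,a)$. By Assumption 2, after shrinking the range of $\theta$, each arc $b=\chi(\theta,\cdot)$ meets the interior of $I\times B$. Thus $\tilde g_b$ vanishes on an open subarc, and therefore on the whole arc. It follows that
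$$|\tilde g_b|\le C|b-\chi(\theta,a)|\le C'|H|$$
in this neighborhood. Finitely many such neighborhoods cover the zeros, and $|H|$ is bounded below elsewhere. This proves (4).

Now fix an interior $\theta$. On each arc, $H_aH_b$ is analytic and not identically zero. Hence only finitely many zeros of $H$ in $I\times B$ have $H_aH_b=0$. For all but finitely many $a$, the interior critical points of $P(a,\cdot)$ are therefore nondegenerate turning points, and they divide $B$ into finitely many intervals.

On the $i$th interval, $\tilde g=\Psi_i(P)$, where $\Psi_i$ is analytic on the interior $O_i$ of the range of $P$. By (4), $|\Psi_i'|\le C$. By (3), $\Psi_i$ and $\Psi_{i+1}$ agree on an open interval.

Suppose that $\Psi_1,\dots,\Psi_i$ have been glued into an analytic function on the interval $O_1\cup\dots\cup O_i$. The intersection of this interval with $O_{i+1}$ is connected, so the identity theorem lets us glue $\Psi_{i+1}$ as well. We obtain a single $C$-Lipschitz function. Therefore
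$$|\tilde g(a,b)-\tilde g(a,b')|\le C|P(a,b)-P(a,b')|\quad\text{for all }b,b'\in B.$$
This extends to all $a$ by continuity. It extends to the endpoints of $\Theta$ by taking a convergent subsequence of the bounded numbers $\lambda(\theta)$. ∎

### B. Proof of Theorem 2

Let $\epsilon=\hat\theta_t-\theta$, with $t\ge2$. Since $g$ has constant sign and $|g|\ge c$,
$$cK(t-1)|\epsilon|\le|E_t(\hat\theta_t)-E_t(\theta)|\le2|E_t(\theta)|.$$
The summands of $E_t(\theta)$ are centered and uncorrelated, so
$$\mathbb E\epsilon^2\le\frac{C}{K(t-1)}.\tag{5}$$
The loss $r$ in round $t$ is at most $CK|\epsilon|$, and the loss in the first round is at most $K$. Summation gives the first bound.

Now let the parameter be Lipschitz spectral. The association $S_t$ is also optimal for the weights
$$e^{-\lambda\epsilon}\mu_{\hat\theta_t}=\mu_\theta+\epsilon\,\Psi(a,P)+O(\epsilon^2).$$
Compare $S_t$ with a true optimum $S^*$, channel by channel. With $z_k=a_k$ in the notation of Lemma 1,
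$$r\le L|\epsilon|\sum_k|p(k,S_t(k))-p(k,S^*(k))|+CK\epsilon^2.\tag{6}$$
If $\epsilon\neq0$, apply Lemma 1 with $h=2L|\epsilon|$ and $\Lambda=O(1)$, where $L$ is the constant in (6). Absorbing $r/2$ into the left side gives
$$r\le C(M|\epsilon|+K\epsilon^2).\tag{7}$$
This also holds when $\epsilon=0$. Combine (5) and (7), sum over $t$, and use $M\sqrt{T/K}=\sqrt{KT}/q$. ∎

### C. Proof of Theorem 3(a)

Both parts of Theorem 3 use the following geometry. Given interior points $b^1,b^2$ of $B$, place two sites at distance $\max(e^{-b^1},e^{-b^2})$. The triangle inequalities are strict, so every pair near $(b^1,b^2)$ is realized by a point in the plane. We describe a user by this pair. Put $M'=\lfloor M/2\rfloor$ SBSs at site 2 and the others at site 1.

Choose $x_i=(a^i,b^i)\in Q$ with $\rho(x_1)\ne\rho(x_2)$. Consider the users $Z=(b^1,b^2)$ and $X=(b^1+h_1,b^2+h_2)$, and define
$$D_i(\theta,a)=\mu_\theta(a,b^i+h_i)-\mu_\theta(a,b^i).$$
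For small $v\ne0$, choose $h_i$ so that $D_i(\theta_0,a^i)=v$. Cauchy's mean value theorem gives $\partial_\theta D_i(\theta_0,a^i)=v(\rho(x_i)+o(1))$ as $v\to0$. Fix $v$ so that these two derivatives differ, and let $\omega>0$ be their absolute difference.

Let $q$ be large and $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ small. Let $\hat a^i$ be the carrier nearest $a^i$, and let $\bar D_i$ be the average of $D_i$ over $\theta_0\pm\epsilon$. Since $\mu_b\ne0$, an adjustment of $h_2$ by $O(\epsilon+1/q)$ makes $\bar D_1(\hat a^1)=\bar D_2(\hat a^2)=:\bar v$.

Set $n=1+\lfloor c_1q\epsilon\rfloor$, with $c_1\in(0,1]$ to be chosen. Let $W$ contain $n$ consecutive carriers starting at $\hat a^i$ on each of $M'$ SBSs at site $i$, for $i=1,2$. The core consists of $nM'$ copies of $X$, with number $\bar v$, and $nM'$ copies of $Z$, with number $0$. Apply Lemma 3 to $\bar w$. Every core slack on $W$ is at most $C(n-1)/q\le Cc_1\epsilon$.

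Let $S_1$ send the copies of $X$ to site 1 and those of $Z$ to site 2, and let $S_2$ do the reverse. By continuity, $|\dot w(S_1)-\dot w(S_2)|\ge nM'\omega\epsilon/2$. Hence, for small $c_1$,
$$\Xi\ge nM'\epsilon\,(\omega/2-4Cc_1)\ge cM\epsilon(1+q\epsilon).$$
Lemma 2 with $\epsilon=\epsilon_0$ gives $R^*\ge cK$. With $\epsilon=\min(\epsilon_0,c_0)/\sqrt{KT}$, it gives $R^*\ge c\sqrt{KT}/q$. ∎

### D. Proof of Theorem 3(b)

If there is no turning point, (3) holds vacuously. Otherwise, fix one, $x_1=(a^1,b^1)$. By reflecting the coordinate axes if necessary, we may assume that $H$ decreases in both variables near $x_1$. Reflections preserve twins, the carrier spacing, the condition $\mu_b\neq0$ and the local realizability of positions.

*Step 1: A family of twins at $x_1$.* Take a small compact interval $I_1$ centered at $a^1$. For $b$ slightly larger than $b^1$, put
$$D(a,b)=\mu(a,b)-\mu(a,b^1).$$
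Then $D_a=\int_{b^1}^bH(a,y)\,dy$, and $D_{aa}<0$ on $I_1$. We have $D_a(a^1,b)<0$. For each fixed $a<a^1$ in $I_1$, we have $D_a(a,b)>0$ once $b$ is close enough to $b^1$.

Thus $D(\cdot,b)$ has a unique maximizer $\alpha(b)$, which is interior to $I_1$ and tends to $a^1$ as $b\downarrow b^1$. The triple $(\alpha(b),b^1,b)$ is a twin, so
$$\alpha'(b)=-H(\alpha(b),b)/D_{aa}\ne0.$$
The maximum $\Gamma(b)=D(\alpha(b),b)$ has derivative $\mu_b\ne0$. It therefore maps a small interval $(b^1,\bar b)$ onto an open interval $V$ with endpoint $0$. For $v\in V$, let $\Phi(v)$ be the value of $[g]$ on the twin of this family with $[\mu]=v$. The function $\Phi$ is continuous.

*Step 2: A discrepancy produces many ties.* Let $x_2=(a^2,b^2)$ be any turning point, possibly $x_1$. We claim that the lower bound holds if there are a twin $\tau=(\hat a,b_-,b_+)$ sufficiently close to $x_2$, and sufficiently small $v_-,v_+\in V$, with
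$$v_+-v_-=[\mu]_\tau,\qquad \omega:=\Phi(v_-)+[g]_\tau-\Phi(v_+)\ne0.\tag{8}$$

Use the geometry of Appendix C. Fix $b^\circ$ near $b^2$ with $\mu(a^2,b^\circ)<\mu(a^2,b^2)$. The required closeness and smallness are those that ensure three conditions:

- $H(\hat a,b_\pm)\ne0$;
- the pairs $(\Gamma^{-1}(v_\pm),b_\pm)$ lie in the realizable open neighborhood;
- $\mu(\hat a,b_-)-v_->\mu(\hat a,b^\circ)$.

Choose $L$ with $2L>\max|\mu_{aa}|$, and define a price for the carriers of site 2:
$$u(a)=\mu(\hat a,b_-)-v_-+P(\hat a,b_-)(a-\hat a)+L(a-\hat a)^2.$$
The implicit function theorem gives two solutions $b_\pm(a)$ of $P(a,b)=u'(a)$, with $b_\pm(\hat a)=b_\pm$. Their derivatives $(2L-\mu_{aa})/H$ are nonzero. By concavity,
$$v_\pm(a):=\mu(a,b_\pm(a))-u(a)=\max_{a'\in I}\big[\mu(a',b_\pm(a))-u(a')\big].\tag{9}$$
Also, $v_\pm(\hat a)=v_\pm$ and $v_\pm'=\mu_bb_\pm'\ne0$. Note that $v_+\neq v_-$, because $\mu_b\ne0$.

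Fix a compact interval $J$ around $\hat a$, small enough that $v_-(J)$ and $v_+(J)$ are disjoint subsets of $V$ and the positions remain realizable. Require also that, on $J$, we have $u>\mu(\cdot,b^\circ)$ and
$$\big|\Phi(v_-(a))+g(a,b_+(a))-g(a,b_-(a))-\Phi(v_+(a))-\omega\big|\le|\omega|/4.\tag{10}$$
None of these choices depends on $q$.

We now pass to the carrier grid. Let $\Gamma_q(b)$ be the maximum of $D(a,b)$ over carriers $a\in I_1$. It is continuous and differs from $\Gamma$ by $O(1/q)$. For large $q$ and each carrier $a\in J$, the intermediate value theorem gives $\tilde b_\pm(a)$ with
$$\Gamma_q(\tilde b_\pm(a))=v_\pm(a),\qquad \tilde b_\pm(a)=\Gamma^{-1}(v_\pm(a))+O(1/q).\tag{11}$$
Let $a_\pm$ be a carrier attaining this maximum. By concavity of $D$ in $a$,
$$a_\pm=\alpha\big(\Gamma^{-1}(v_\pm(a))\big)+O(1/q).$$
The two maps $\alpha\circ\Gamma^{-1}\circ v_\pm$ have nonvanishing derivatives and disjoint compact ranges on $J$. Retain every $j$th carrier of $J$, for a large constant $j$. At least $cq$ carriers remain, and all their associated carriers $a_\pm$ are distinct.

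For each retained $a$, put into $W$ the channels $a_-,a_+$ at site 1 and the channel $a$ at site 2. Create three core users:
$$Z=(b^1,b^\circ)\ \text{ with number }0,\qquad X_\pm=(\tilde b_\pm(a),b_\pm(a))\ \text{ with numbers }v_\pm(a).$$
Repeat this on $M'$ disjoint pairs of SBSs, and apply Lemma 3 at $\theta_0$.

By (11), the price $u_k$ of a working channel $a_\pm$ at site 1 is $\mu(a_\pm,b^1)$. It is attained by both $Z$ and $X_\pm$. By (9) and $u>\mu(\cdot,b^\circ)$, the price of a working channel $a$ at site 2 is $u(a)$. It is attained by both $X_-$ and $X_+$. Thus the assignments
$$S_1:(a_-,a,a_+)\mapsto(X_-,X_+,Z),\qquad S_2:(a_-,a,a_+)\mapsto(Z,X_-,X_+),$$
made on all triples, have zero slack. Both are exactly optimal at $\theta_0$.

By (10) and (11), each triple contributes to $g(S_1)-g(S_2)$ an amount within $|\omega|/2$ of $\omega$, once $q$ is large. There are at least $cK$ triples. Since $\bar w=\mu_{\theta_0}+O(\epsilon^2)$ and $\dot w=\epsilon g+O(\epsilon^2)$ on each link,
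$$\Xi\ge cK\epsilon-CK\epsilon^2.$$
Apply Lemma 2 first with a small constant $\epsilon$, and then with a small multiple of $1/\sqrt{KT}$. This proves the claim.

*Step 3: Absence of discrepancies implies (3).* Suppose that Step 2 applies at no turning point. Take $x_2=x_1$ and let $\tau$ range over the twins of Step 1. Then
$$\Phi(v+v')=\Phi(v)+\Phi(v')\quad\text{for all sufficiently small }v,v'\in V.$$
By continuity, $\Phi(v)=\lambda v$ near $0$, for some $\lambda$.

Now let $x_2$ be any turning point. For every twin $\tau$ close enough to it, the small number $[\mu]_\tau$ can be written as $v_+-v_-$ with small $v_\pm\in V$. Since (8) fails, $[g]_\tau=\lambda[\mu]_\tau$. This is (3). ∎

### E. Proof of Theorem 1

The parameter is inert exactly when $\rho=g_b/\mu_b$ depends only on $\theta$. In that case, integrating $\partial_\theta\mu_b=\rho(\theta)\mu_b$ gives
$$\mu_\theta(a,b)=\kappa(\theta)\mu_{\theta_0}(a,b)+A_\theta(a),\qquad\kappa(\theta)>0.$$
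Every association fills every channel, so the optimal associations do not depend on $\theta$. The regret is zero.

If the parameter is not inert, then by continuity $\rho$ is nonconstant for some interior $\theta_0$. Theorem 3(a) applies.

If the parameter is spectral, then (3) holds for every $\theta$, and Lemma 4 makes it Lipschitz spectral. Theorem 2 gives the matching upper bound, since
$$\log T\le CT^{1/3}\le C\big(K+\sqrt{T/K}\big)\le C\big(K+\sqrt{KT}/q\big).$$

If the parameter is not spectral, Lemma 4 shows that at some interior $\theta_0$ no $\lambda$ satisfies (3). Theorem 3(b) and the first bound of Theorem 2 complete the proof. ∎

### F. Proof of Corollary 1

Assumption 1 holds in all cases, because $F_i'>0$ and $a,b<0$.

*(a)* We have $g=P/\gamma$ for the link budget and $g=aP/\gamma$ for the frequency exponent. Both are Lipschitz spectral, so Theorem 2 gives the upper bound.

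For the lower bound, take an open box on which $\pi$ is given by one of its two analytic expressions. The resulting formula (1) extends analytically to $\mathbb R^2$ and tends to zero as $b\to-\infty$. Hence $\mu_b\not\equiv0$, and we can shrink the box so that $\mu_b\ne0$ on it.

For fixed $b$ in this box, $\kappa(a)=\mu_b(a,b)$ is analytic and bounded on $\mathbb R$, and tends to zero as $a\to-\infty$. If $\rho$ were constant, then $\kappa'$ or $a\kappa'$, respectively, would be a constant multiple of $\kappa$. Thus $\kappa$ would be an exponential or a monomial. Boundedness and the limit would force $\kappa=0$, a contradiction. Theorem 3(a) applies.

*(b)* Let $s_*$ be the maximizer of $F'$ in the hypothesis. By analyticity, $F''(s)\sim-c(s-s_*)^{2j-1}$ for some $j\ge1$. Thus $F'''<0$ in a punctured neighborhood of $s_*$. Since $H=\gamma\eta F''(s)$, the given point is a turning point.

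Here $g=bF'(s)$. A nearby twin with arguments $s<s_*<s'$ has $F'(s)=F'(s')$, so
$$\frac{\eta[g]_\tau}{[\mu]_\tau}=\frac{(s'-s)F'(s)}{\int_s^{s'}F'(y)\,dy}.$$
This ratio is strictly less than $1$ and tends to $1$ as the twin merges. Hence (3) fails for every $\lambda$. Apply Theorems 3(b) and 2. ∎

### G. Proof of Theorem 4

For $t\ge2$, let $\epsilon=\max_k|\hat\theta_{t,k}-\theta_k|$. As in Appendix B, each error is at most $C/(t-1)$ times the absolute value of a sum of $t-1$ bounded martingale differences. The Azuma-Hoeffding inequality and a union bound give
$$\mathbb E\epsilon^2\le \frac{C\log K}{t-1}.$$
Put $z_k=a_k+\theta_k$. The estimated weights are
$$w(k,n)+(\hat\theta_{t,k}-\theta_k)\,p(k,n)+O(\epsilon^2),$$
so (6) holds with $L=1$. Lemma 1 with $h=2\epsilon$ gives $r\le C\Lambda(M\epsilon+K\epsilon^2)$, since $\Lambda\ge1$. Take expectations, sum over $t$, and add $K$ for the first round. ∎
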